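\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\title{The transportation distance to stochastic dominance of every real order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\fsd}{\succeq_{(1)}}
\newcommand{\ssd}{\succeq_{(2)}}
\newcommand{\rsd}{\succeq_{(r)}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
An infeasible stochastic dominance constraint can be relaxed by penalizing the transportation distance from the random outcome to the set of distributions that dominate the benchmark. Dentcheva and Yi evaluated this distance for dominance of order two and constructed a projection under a finiteness assumption. We obtain exact formulae for the distance and construct a projection for every real order $r>1$, assuming only the moments needed to state the problem. Two regimes occur. For $r\geq 2$, a projection is obtained by raising all low outcomes to a common level. For $1<r\leq 2$, a projection is characterized by a complementarity condition. It is computed exactly in quadratic time for finite distributions, and the distance is a supremum of explicit expressions indexed by finite chains of intervals. At $r=2$, both formulae reduce to the known one, and the two constructions give the greatest and the least projection. For all other orders, the projection is unique whenever the distance exceeds the deficit in the mean. Examples show that the uniqueness conditions are sharp and that the length of the chains cannot be bounded.
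\end{abstract}

\section{Introduction}

Stochastic dominance ranks random outcomes by comparing their shortfalls below all possible targets. The relations of the first and the second order express the preferences of all decision makers with increasing, respectively increasing and concave, utilities \cite{HadarRussell}. Fishburn \cite{Fishburn76,Fishburn80} embedded them in a scale of relations $\rsd$ indexed by a real number $r\geq 1$. Orders between one and two allow for risk seeking below a target, while orders above two put more weight on large shortfalls. The third order, for instance, is used in portfolio selection \cite{PostKopa}.

Dominance relations entered stochastic optimization as constraints in \cite{DR03}; a comprehensive treatment is given in \cite{DRbook}. The model is
\begin{equation}
\label{p:main}
\min\, f(x)\quad\text{s.t. }\; G(x)\rsd Y,\quad x\in\Xc,
\end{equation}
where $G(x)$ is the random outcome of the decision $x$ and $Y$ is a benchmark. An ambitious benchmark makes \eqref{p:main} infeasible. Dentcheva and Yi \cite{DY} proposed to solve instead
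\begin{equation}
\label{p:relaxed}
\min\, f(x)+\alpha\dist\big(G(x),A_r(Y)\big)\quad\text{s.t. }\; x\in\Xc,
\end{equation}
where $\alpha>0$, the set $A_r(Y)$ consists of the outcomes dominating $Y$ in the order $r$, and $\dist$ refers to the Monge--Kantorovich distance of order one. Their main result \cite[Theorem 6]{DY} is the formula
\begin{equation}
\label{e:DY}
\dist\big(X,A_2(Y)\big)=\max\Big(0,\ \sup_{\eta\in\Rb}\big(\Eb[(\eta-X)_+]-\Eb[(\eta-Y)_+]\big)\Big).
\end{equation}
They also construct a projection of $X$ onto $A_2(Y)$ when the sign of the difference of the two quantile functions has finitely many discontinuities. For other orders, they reduce the problem to the minimization of an expected value, which is not evaluated there.

Several other lines of work concern this problem. The distance to the dominating set serves as a measure of non-dominance in \cite{JunovaKopa}. Projections in the convex order on the line are known explicitly \cite{ACJ}, and weak transport theory provides Kantorovich--Rubinstein formulae for the increasing convex order \cite{BP,BPRS}, which are close relatives of \eqref{e:DY}. All these explicit formulae pertain to the order two. Kim and Ruan \cite{KimRuan} prove a duality theorem for projections in general integral stochastic orders, in which the supremum runs over the cone generating the order; they characterize the solutions for the convex and the subharmonic order. Optimal transport is used in \cite{MuellerWiesel,Light} to define weaker versions of multivariate dominance. Test points for verifying dominance of any real order are given in \cite{LPK}. To our knowledge, neither an explicit formula for the distance nor a projection has been available for general distributions and any order $r\notin\{1,2\}$.

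In this paper, we determine both for every real $r>1$. The main results are Theorem~\ref{t:high} for $r\geq2$ and Theorem~\ref{t:low} for $1<r\leq2$. Each contains \eqref{e:DY} as the case $r=2$. Above the order two, it is optimal to raise the worst outcomes to a common level, and the formula for the distance involves one target $\eta$ at a time. Below the order two, the set $A_r(Y)$ is in general not convex and arbitrarily many targets interact. We show that it is then optimal to move mass only to those targets at which the dominance inequality becomes an equality, and we obtain the multipliers of the targets from a triangular linear system. We also remove the finiteness assumption of \cite{DY}, describe all projections for $r=2$, and give conditions for uniqueness when $r\neq2$.

Some of the ideas have a history. The optimality of a common floor for convex losses is the content of Arrow's theorem on deductibles \cite{Arrow,GollierSchlesinger}, and our short argument for $r\geq2$ is an application of that principle. For a single fixed target, the contrast between helping the worst outcomes and helping those nearest to the target is known from the theory of poverty reduction \cite{BourguignonFields}. Most of our work goes into satisfying all targets simultaneously when $r<2$. Transportation distances of order greater than one are not treated.

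Section~\ref{s:sd} contains the notation and the properties of dominance that we need. The lower bounds are derived in section~\ref{s:lower}. In section~\ref{s:projection}, we show that they are exact for $r\geq2$ and, when the distributions are finite, for $1<r\leq2$. The finiteness restriction is removed in section~\ref{s:general}. Section~\ref{s:unique} deals with uniqueness, section~\ref{s:numerical} with computation, and section~\ref{s:examples} with examples.

\section{Stochastic Dominance}
\label{s:sd}

We work on an atomless probability space, on which $U$ denotes a random variable distributed uniformly on $(0,1)$. Throughout,
\[
r>1,\qquad s=r-1,
\]
and $\Lc$ is the space of random variables with a finite moment of order $\max(1,s)$. We write $x\vee a=\max(x,a)$ and $x_+=x\vee0$.

For $Z\in\Lc$, let $F_Z$ be the distribution function and let $Q_Z(p)=\inf\{t:F_Z(t)\geq p\}$, $p\in(0,1)$, be the quantile function. The latter is non-decreasing and left-continuous, and $Q_Z(p)\leq t$ if and only if $p\leq F_Z(t)$. We set
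\[
S_Z(\eta)=\Eb\big[(\eta-Z)_+^s\big],\qquad
F_Z^{(2)}(\eta)=\Eb\big[(\eta-Z)_+\big]=\int_{-\infty}^\eta F_Z(t)\,dt,\qquad
F_Z^{(-2)}(p)=\int_0^pQ_Z(t)\,dt.
\]
In the notation of \cite{DY}, $S_Z=\Gamma(r)F_Z^{(r)}$. The function $S_Z$ is continuous and non-decreasing, and
\begin{equation}
\label{e:holder}
|S_Z(\eta)-S_Z(\xi)|\leq|\eta-\xi|^s\qquad\text{if }s\leq1.
\end{equation}

\begin{definition}
For $Z,Y\in\Lc$, we write $Z\rsd Y$ if $S_Z(\eta)\leq S_Y(\eta)$ for all $\eta\in\Rb$. We write $Z\fsd Y$ if $Q_Z\geq Q_Y$ or, equivalently, $F_Z\leq F_Y$. The dominating set is $A_r(Y)=\{Z\in\Lc: Z\rsd Y\}$.
\end{definition}

Two standard facts will be used \cite[Chapter 5]{DRbook}. Dominance of some order implies dominance of all higher orders for which the moments exist. Furthermore, $Z\ssd Y$ if and only if $F_Z^{(-2)}\geq F_Y^{(-2)}$ on $[0,1]$. The first lemma records the familiar fact that very large targets compare the means.

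\begin{lemma}
\label{l:mean}
For $Y,Z\in\Lc$, we have $\eta^{1-s}\big(S_Y(\eta)-S_Z(\eta)\big)\to s\big(\Eb[Z]-\Eb[Y]\big)$ as $\eta\to\infty$. In particular, $Z\rsd Y$ implies $\Eb[Z]\geq\Eb[Y]$.
\end{lemma}
\begin{proof}
The quantity $\eta^{1-s}\big(\eta^s-(\eta-z)_+^s\big)=\eta\big(1-(1-z/\eta)_+^s\big)$ tends to $sz$. For $\eta\geq1$, its absolute value is at most $|z|$ if $s\leq1$, and at most $s|z|(1+|z|)^{s-1}$ if $s>1$. Dominated convergence gives the claim.
\end{proof}

For $0<s<1$, we need Marchaud's inversion formula for fractional integrals \cite{SKM}, which is elementary in our setting. The constant $c_s=\int_0^\infty\big(1-(1-u)_+^s\big)u^{-1-s}\,du$ is positive and finite. By scaling,
\begin{equation}
\label{e:scaling}
\int_0^\infty\big(x_+^s-(x-u)_+^s\big)u^{-1-s}\,du=c_s\one_{\{x>0\}}.
\end{equation}
The integrand is nonnegative, so we may substitute $x=\eta-Y$ or $x=\eta-Z$ and take expectations. With $\Delta=S_Y-S_Z$, we obtain the absolutely convergent integral
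\begin{equation}
\label{e:marchaud}
H(\eta):=c_s\big(P(Y<\eta)-P(Z<\eta)\big)=\int_{-\infty}^\eta\frac{\Delta(\eta)-\Delta(t)}{(\eta-t)^{1+s}}\,dt.
\end{equation}

It is known from \cite{DR03} that second-order dominance over a finite benchmark needs to be checked only at the values of the benchmark. We extend this to the orders below two.

\begin{lemma}
\label{l:support}
Let $1<r\leq2$, let $Z\in\Lc$, and let $Y$ take only the values $y_1<\dots<y_k$. If $S_Z(y_j)\leq S_Y(y_j)$ for all $j$, then $Z\rsd Y$.
\end{lemma}
\begin{proof}
Since $S_Z(y_1)\leq S_Y(y_1)=0$, the function $\Delta$ vanishes on $(-\infty,y_1]$. If $r=2$, it is concave on each $[y_j,y_{j+1}]$ and non-decreasing on $[y_k,\infty)$, which proves the claim.

Let $r<2$. Assume that $\Delta\geq0$ on $(-\infty,y_j]$ and that $\Delta$ has a negative minimum over $[y_j,y_{j+1}]$, attained at $\eta_0$. Let $\eta_1\leq y_{j+1}$ be the first zero of $\Delta$ after $\eta_0$. For $t<\eta_0$, we have $\Delta(\eta_0)-\Delta(t)\leq-\Delta(t)_+$, with strict inequality for $t\leq y_j$. As $\Delta\leq0$ on $[\eta_0,\eta_1]$, formula \eqref{e:marchaud} gives
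\[
H(\eta_0)<-\int_{-\infty}^{\eta_0}\frac{\Delta(t)_+}{(\eta_0-t)^{1+s}}\,dt
\leq-\int_{-\infty}^{\eta_1}\frac{\Delta(t)_+}{(\eta_1-t)^{1+s}}\,dt\leq H(\eta_1).
\]
This is impossible, because $P(Y<\eta)$ is constant on $(y_j,y_{j+1}]$, so that $H$ is non-increasing there. By induction, $\Delta\geq0$ on $(-\infty,y_k]$.

If $\Delta(\eta)<0$ for some $\eta>y_k$, then a minimizer $\eta_0$ of $\Delta$ over $[y_k,\eta]$ satisfies $H(\eta_0)<0$ by the first inequality above. This contradicts $P(Y<\eta_0)=1$.
\end{proof}

\section{Lower bounds of the transportation distance}
\label{s:lower}

We fix $X,Y\in\Lc$ and consider
\[
W(X,Z)=\int_0^1|Q_X(p)-Q_Z(p)|\,dp,\qquad
d=\dist\big(X,A_r(Y)\big)=\inf_{Z\in A_r(Y)}W(X,Z).
\]
A minimizer is called a \emph{projection}. Uniqueness is always understood in distribution. For $r<2$, nothing is lost by requiring integrability in the definition of $A_r(Y)$, since other variables are at infinite distance from $X$. We have left out the order $r=1$, for which the distance is evidently $\int_0^1(Q_Y-Q_X)_+\,dp$.

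We begin with the reduction of \cite[Lemma 1 and Corollary 1]{DY}. Let
\[
\Kc=\{Z\in A_r(Y): Z\fsd X\}.
\]

\begin{lemma}
\label{l:reduction}
We have $d=\inf_{Z\in\Kc}\Eb[Z]-\Eb[X]$, and the projections are exactly the minimizers of the expected value over $\Kc$. In particular, $d\geq\Eb[Y]-\Eb[X]$.
\end{lemma}
\begin{proof}
For $Z\in A_r(Y)$, the variable $\bar Z=Q_Z(U)\vee Q_X(U)$ belongs to $\Kc$, and
\[
W(X,Z)=W(X,\bar Z)+\int_0^1(Q_X-Q_Z)_+\,dp.
\]
By left-continuity, the integral is positive unless $Z\in\Kc$. On $\Kc$, we have $W(X,Z)=\Eb[Z]-\Eb[X]$. The last claim follows from Lemma~\ref{l:mean}.
\end{proof}

Given targets $\eta_1,\dots,\eta_n$ and multipliers $\lambda_1,\dots,\lambda_n\geq0$, we define
\begin{equation}
\label{e:psi}
\psi(z)=z+\sum_{i=1}^n\lambda_i(\eta_i-z)_+^s,\qquad m(x)=\inf_{z\geq x}\psi(z).
\end{equation}
The function $m$ is non-decreasing, whereas
\[
m(x)-x=\inf_{h\geq0}\Big(h+\sum_{i=1}^n\lambda_i(\eta_i-x-h)_+^s\Big)
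\]
is non-increasing. Hence $m(x)-x$ is Lipschitz continuous with constant one, regardless of the targets and the multipliers. For $Z\in\Kc$, we have $\psi(Q_Z)\geq m(Q_X)$, and therefore
\begin{equation}
\label{e:weak}
\Eb[Z]+\sum_{i=1}^n\lambda_iS_Y(\eta_i)\ \geq\ \Eb[\psi(Z)]\ \geq\ \Eb[m(X)].
\end{equation}
This is the usual weak duality inequality (cf.\ \cite{KimRuan}). We now single out two families of multipliers for which $m$ is explicit. They will turn out to be sufficient.

For $r\geq2$ and $a<\eta$, we set
\begin{equation}
\label{e:Bhigh}
B_{a,\eta}(X)=F_X^{(2)}(a)+\frac{S_{X\vee a}(\eta)-S_Y(\eta)}{s(\eta-a)^{s-1}}.
\end{equation}
The expression for $r\leq2$ involves several targets.

\begin{definition}
\label{d:chain}
Let $1<r\leq2$. A \emph{chain} $\pi$ is a finite, possibly empty, sequence
\[
b_1<\eta_1\leq b_2<\eta_2\leq\dots\leq b_n<\eta_n.
\]
Its \emph{multipliers} are calculated for $j=n,n-1,\dots,1$ from
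\begin{equation}
\label{e:lambda}
\lambda_j(\eta_j-b_j)^s=\eta_j-b_j-\sum_{i>j}\lambda_i\big[(\eta_i-b_j)^s-(\eta_i-\eta_j)^s\big].
\end{equation}
Its \emph{rounding map} is $T_\pi(x)=\eta_j$ for $x\in(b_j,\eta_j)$, $j=1,\dots,n$, and $T_\pi(x)=x$ for all other $x$. Its \emph{value} is
\begin{equation}
\label{e:Blow}
B_\pi(X)=\Eb\big[T_\pi(X)-X\big]+\sum_{j=1}^n\lambda_j\big(S_{T_\pi(X)}(\eta_j)-S_Y(\eta_j)\big).
\end{equation}
\end{definition}

The empty chain has the value zero. Both \eqref{e:Bhigh} and \eqref{e:Blow} add the cost of a trial movement of $X$ to a weighted sum of the violations that remain after it.

\begin{lemma}
\label{l:chain}
The multipliers of a chain are nonnegative. The functions \eqref{e:psi} associated with it satisfy $m=\psi\circ T_\pi$, and $m$ is constant on each interval $[b_j,\eta_j]$.
\end{lemma}
\begin{proof}
Let $\psi_j(z)=z+\sum_{i\geq j}\lambda_i(\eta_i-z)_+^s$ for $j=1,\dots,n+1$, and put $\eta_0=-\infty$ and $b_{n+1}=\infty$. We show by downward induction that $\lambda_i\geq0$ for $i\geq j$ and that $\psi_j$ is non-decreasing to the left of $b_j$. This is clear for $j=n+1$.

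Assume it holds for $j+1$. Equation \eqref{e:lambda} reads
\[
\lambda_j(\eta_j-b_j)^s=\psi_{j+1}(\eta_j)-\psi_{j+1}(b_j).
\]
Since $\eta_j\leq b_{j+1}$, we get $\lambda_j\geq0$. The same equation says that $\psi_j(b_j)=\psi_j(\eta_j)$. As $s\leq1$, the function $\psi_j$ is concave on $(-\infty,\eta_j]$. It is therefore non-decreasing on $(-\infty,b_j]$, which completes the induction. Concavity also gives $\psi_j\geq\psi_j(\eta_j)$ on $[b_j,\eta_j]$.

We have $\psi(z)=\psi_j(z)$ for $z\geq\eta_{j-1}$. It follows that $\psi\circ T_\pi$ is non-decreasing between $\eta_{j-1}$ and $b_j$, constant on $[b_j,\eta_j]$, and nowhere larger than $\psi$. Hence $\psi(z)\geq\psi(T_\pi(z))\geq\psi(T_\pi(x))$ for $z\geq x$. Since $T_\pi(x)\geq x$, we conclude that $m(x)=\psi(T_\pi(x))$.
\end{proof}

\begin{theorem}
\label{t:lower}
If $r\geq2$, then $d\geq B_{a,\eta}(X)$ for all $a<\eta$. If $1<r\leq2$, then $d\geq B_\pi(X)$ for all chains $\pi$. Each of these bounds is a Lipschitz function of $X$ with constant one in the $\Lc_1$-norm.
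\end{theorem}
\begin{proof}
For $r\geq2$, take the single target $\eta$ with the multiplier $1/\big(s(\eta-a)^{s-1}\big)$. Then $\psi$ is convex and $\psi'(a)=0$, so that $m(x)=\psi(x\vee a)$. For $r\leq2$, take the targets and the multipliers of the chain and use Lemma~\ref{l:chain}. In both cases, the expression \eqref{e:Bhigh} or \eqref{e:Blow} equals
\begin{equation}
\label{e:Bm}
\Eb[m(X)-X]-\sum_i\lambda_iS_Y(\eta_i).
\end{equation}
The claims follow from \eqref{e:weak}, Lemma~\ref{l:reduction}, and the Lipschitz property of $m(x)-x$.
\end{proof}

For $r=2$, we have $B_{a,\eta}(X)=F_X^{(2)}(\eta)-F_Y^{(2)}(\eta)$. Also, \eqref{e:lambda} gives $\lambda_n=1$ and $\lambda_j=0$ for $j<n$, so that $B_\pi(X)=F_X^{(2)}(\eta_n)-F_Y^{(2)}(\eta_n)$. Thus both families reduce to the expression in \eqref{e:DY}.

\section{Projection}
\label{s:projection}

We first settle the orders $r\geq2$. We use the conventions $X\vee(-\infty)=X$ and $F_X^{(2)}(-\infty)=0$.

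\begin{theorem}
\label{t:high}
Let $r\geq2$ and $X,Y\in\Lc$, and define
\[
a^*=\inf\{a\in\Rb: X\vee a\rsd Y\}.
\]
Then $a^*\leq\Eb[Y]$, the variable $X\vee a^*$ is a projection of $X$ onto $A_r(Y)$, and
\begin{equation}
\label{e:main-high}
\dist\big(X,A_r(Y)\big)=F_X^{(2)}(a^*)
=\max\bigg(0,\ \sup_{a<\eta}\Big\{F_X^{(2)}(a)+\frac{S_{X\vee a}(\eta)-S_Y(\eta)}{(r-1)(\eta-a)^{r-2}}\Big\}\bigg).
\end{equation}
\end{theorem}
\begin{proof}
For $a=\Eb[Y]$, Jensen's inequality gives $S_{X\vee a}(\eta)\leq(\eta-a)_+^s\leq S_Y(\eta)$. Hence $a^*\leq\Eb[Y]$. Letting $a\downarrow a^*$ and using monotone convergence, we obtain $X\vee a^*\in\Kc$. Therefore,
\[
d\leq\Eb[X\vee a^*]-\Eb[X]=F_X^{(2)}(a^*).
\]
If $a^*=-\infty$, then $d=0$, and \eqref{e:main-high} follows from Theorem~\ref{t:lower}. Otherwise, for each $a<a^*$, there is a target $\eta$ with $S_{X\vee a}(\eta)>S_Y(\eta)\geq0$. Necessarily $\eta>a$, and Theorem~\ref{t:lower} yields
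\[
F_X^{(2)}(a)<B_{a,\eta}(X)\leq d\leq F_X^{(2)}(a^*).
\]
Letting $a\uparrow a^*$ completes the proof.
\end{proof}

In the rest of this section, $1<r\leq2$. The loss $(\eta-z)_+^s$ is now concave to the left of the target, and a different principle identifies a projection.

\begin{definition}
A variable $Z\in\Kc$ is \emph{tight} if, for all $p\in(0,1)$,
\begin{equation}
\label{e:tight}
Q_Z(p)>Q_X(p)\quad\Longrightarrow\quad S_Z\big(Q_Z(p)\big)=S_Y\big(Q_Z(p)\big).
\end{equation}
\end{definition}

In words, all mass that is moved arrives at targets for which the dominance inequality is active.

\begin{lemma}
\label{l:comparison}
Let $1<r\leq2$. If $Z$ is tight, then $\tilde Z\ssd Z$ for every $\tilde Z\in\Kc$. Consequently, a tight variable is a projection, and there is at most one tight distribution.
\end{lemma}
\begin{proof}
Let $L(p)=\int_0^p(Q_Z-Q_{\tilde Z})\,dt$. If $\tilde Z\ssd Z$ fails, then $L(p_0)>\varepsilon p_0$ for some $p_0\in(0,1)$ and $\varepsilon>0$. Let $p$ maximize $L(q)-\varepsilon q$ over $q\in[0,p_0]$. Then $p>0$ and
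\begin{equation}
\label{e:record}
\int_q^p\big(Q_Z-Q_{\tilde Z}-\varepsilon\big)\,dt\geq0\qquad\text{for all }q\in[0,p].
\end{equation}
Put $\eta=Q_Z(p)$. Dividing \eqref{e:record} by $p-q$ and letting $q\uparrow p$, we obtain $\eta\geq Q_{\tilde Z}(p)+\varepsilon>Q_X(p)$. Tightness gives $S_Z(\eta)=S_Y(\eta)$.

We now use the classical argument for weak majorization \cite{MOA}. The weight
\[
w(t)=s\big(\eta-Q_{\tilde Z}(t)\big)^{s-1},\qquad t\in(0,p],
\]
is positive, non-decreasing, and bounded by $s\varepsilon^{s-1}$. Its nonempty level sets $\{w>y\}$ are intervals with the right end $p$. Integrating \eqref{e:record} over the levels $y>0$, we get $\int_0^pw\,(Q_Z-Q_{\tilde Z}-\varepsilon)\,dt\geq0$. Since $Q_Z\geq\eta$ on $[p,1)$ and $x\mapsto x^s$ is concave,
\[
S_{\tilde Z}(\eta)-S_Z(\eta)\geq\int_0^p\big[(\eta-Q_{\tilde Z})^s-(\eta-Q_Z)^s\big]\,dt
\geq\int_0^pw\,(Q_Z-Q_{\tilde Z})\,dt\geq\varepsilon\int_0^pw\,dt>0.
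\]
Thus $S_{\tilde Z}(\eta)>S_Y(\eta)$, contrary to $\tilde Z\in\Kc$.

The relation $\tilde Z\ssd Z$ implies $\Eb[\tilde Z]\geq\Eb[Z]$, so $Z$ is a projection by Lemma~\ref{l:reduction}. Two tight variables dominate each other in the second order and hence have the same distribution.
\end{proof}

It remains to construct a tight variable. Suppose that $X$ takes its values in a grid $t_1<\dots<t_N$, while $Y\in\Lc$ is arbitrary. We traverse the grid from left to right and place at each point as much mass as the constraints permit. Starting from $\sigma_0(j)=S_Y(t_j)$, we set, for $k=1,\dots,N$,
\begin{equation}
\label{e:recursion}
\begin{aligned}
z_k&=\min\Big\{F_X(t_k)-\sum_{i<k}z_i,\ \ \min_{j>k}\frac{\sigma_{k-1}(j)}{(t_j-t_k)^s}\Big\},\\
\sigma_k(j)&=\sigma_{k-1}(j)-z_k(t_j-t_k)_+^s,\qquad j=1,\dots,N.
\end{aligned}
\end{equation}
A minimum over the empty set is $+\infty$.

\begin{lemma}
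\label{l:grid}
The numbers $z_k$ are nonnegative and sum to one. A variable $Z$ with $P(Z=t_k)=z_k$ satisfies $Z\fsd X$, the inequalities $S_Z(t_j)\leq S_Y(t_j)$ for all $j$, and condition \eqref{e:tight}. Moreover, $\Eb[Z]-\Eb[X]=B_\pi(X)$ for a chain $\pi$ whose points belong to the grid.
\end{lemma}
\begin{proof}
By induction on $k$, we have $z_k\geq0$, $\sum_{i\leq k}z_i\leq F_X(t_k)$, and $\sigma_k(j)\geq0$. The last step makes the total mass equal to $F_X(t_N)=1$. Thus $Z\fsd X$ and
\[
S_Y(t_j)-S_Z(t_j)=\sigma_{j-1}(j)\geq0.
\]

The set $\{t:F_Z(t)<F_X(t)\}$ is a union of cells $[t_k,t_{k+1})$. Split it into the maximal intervals $[b_j,\eta_j)$ on which $F_Z$ is constant. These intervals define a chain $\pi$. We claim that
\begin{equation}
\label{e:active}
S_Z(\eta_j)=S_Y(\eta_j)\qquad\text{for all }j.
\end{equation}
Let $\eta_j=t_k$. Then $z_k>0$, since otherwise $F_Z(t_k)=F_Z(t_{k-1})<F_X(t_k)$ and the interval would not be maximal. As $F_Z(t_{k-1})<F_X(t_{k-1})$, the minimum defining $z_{k-1}$ is attained by its second term. Hence $\sigma_{k-1}(i)=0$ for some $i\geq k$. If $i>k$, then \eqref{e:recursion} would give $z_k=0$. Therefore $i=k$, which is \eqref{e:active}.

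Let $\psi$ and $m$ be the functions associated with $\pi$. The variable $Z$ has no mass in the intervals $(b_j,\eta_j)$, so $\psi(Z)=m(Z)$ almost surely by Lemma~\ref{l:chain}.

Suppose that $Q_X(p)<Q_Z(p)$. Every $t\in[Q_X(p),Q_Z(p))$ satisfies $F_Z(t)<p\leq F_X(t)$, so this interval is covered by the intervals $[b_j,\eta_j)$. There are two consequences. First, the atom $Q_Z(p)$ lies in some $(b_j,\eta_j]$ and must equal $\eta_j$. Together with \eqref{e:active}, this proves \eqref{e:tight}. Second, $m(Q_Z(p))=m(Q_X(p))$, because $m$ is constant on each $[b_j,\eta_j]$. We conclude that
\[
\Eb[Z]+\sum_j\lambda_jS_Y(\eta_j)=\Eb[\psi(Z)]=\Eb[m(Z)]=\Eb[m(X)].
\]
In view of \eqref{e:Bm}, this is the last assertion.
\end{proof}

\begin{theorem}
\label{t:finite}
Let $1<r\leq2$, and let both $X$ and $Y$ take their values in $\{t_1,\dots,t_N\}$. Then \eqref{e:recursion} produces a tight projection of $X$ onto $A_r(Y)$ with $O(N^2)$ arithmetic operations, comparisons, and evaluations of powers. Furthermore, $d=\max_\pi B_\pi(X)$, and the maximum is attained by a chain in the grid.
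\end{theorem}
\begin{proof}
The variable $Z$ of Lemma~\ref{l:grid} dominates $Y$ by Lemma~\ref{l:support}. Hence it belongs to $\Kc$ and is tight. For the chain of Lemma~\ref{l:grid}, Theorem~\ref{t:lower} gives $d\leq\Eb[Z]-\Eb[X]=B_\pi(X)\leq d$. The initialization takes $O(N^2)$ operations, and each of the $N$ steps takes $O(N)$.
\end{proof}

\section{Generalization}
\label{s:general}

We now allow arbitrary integrable $X$ and $Y$. Let $X_n$ be $X$ rounded to the nearest point of the grid $2^{-n}\mathbb{Z}\cap[-n,n]$, with ties resolved downward. Let $Z_n$ be the result of \eqref{e:recursion} on this grid for $X_n$ and the original benchmark $Y$.

\begin{theorem}
\label{t:low}
Let $1<r\leq2$, and let $X$ and $Y$ be integrable. Then
\begin{equation}
\label{e:main-low}
\dist\big(X,A_r(Y)\big)=\sup_\pi\Big\{\Eb\big[T_\pi(X)-X\big]+\sum_j\lambda_j\big(S_{T_\pi(X)}(\eta_j)-S_Y(\eta_j)\big)\Big\},
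\end{equation}
where $\pi$ ranges over all chains and the multipliers are given by \eqref{e:lambda}. A tight variable $Z_*$ exists and is unique in distribution. It is a projection of $X$ onto $A_r(Y)$, every element of $\Kc$ dominates it in the second order, and $W(Z_n,Z_*)\to0$.
\end{theorem}
\begin{proof}
We have $Q_{X_n}\to Q_X$ pointwise, $|Q_{X_n}|\leq|Q_X|+1$, and $\varepsilon_n:=\Eb|X_n-X|\to0$. Let $\beta=\sup_\pi B_\pi(X)$, so that $\beta\leq d$ by Theorem~\ref{t:lower}. Lemma~\ref{l:grid} gives $Q_{Z_n}\geq Q_{X_n}$ and provides chains $\pi_n$ such that
\begin{equation}
\label{e:bounded}
\int_0^1(Q_{Z_n}-Q_{X_n})\,dp=B_{\pi_n}(X_n)\leq B_{\pi_n}(X)+\varepsilon_n\leq\beta+\varepsilon_n.
\end{equation}
Here we used that the Lipschitz constant in Theorem~\ref{t:lower} does not depend on the chain.

The functions $Q_{Z_n}$ are thus bounded in $\Lc_1(0,1)$. Being monotone, they are bounded at each point of $(0,1)$. By Helly's theorem, every subsequence has a further subsequence that converges almost everywhere to a non-decreasing left-continuous function $Q\geq Q_X$. We argue along such a subsequence. By Fatou's lemma and \eqref{e:bounded}, the variable $Z=Q(U)$ is integrable.

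Since $(\eta-Q_{Z_n})_+^s\leq(|\eta|+|Q_X|+1)^s$, dominated convergence gives $S_{Z_n}(\eta)\to S_Z(\eta)$ for each $\eta$. In view of \eqref{e:holder},
\begin{equation}
\label{e:moving}
S_{Z_n}(\xi_n)\to S_Z(\eta)\qquad\text{whenever }\xi_n\to\eta.
\end{equation}
Choosing $\xi_n$ in the $n$-th grid, we obtain $S_Z(\eta)\leq S_Y(\eta)$. Hence $Z\in\Kc$.

Let $p$ be a point of convergence with $Q(p)>Q_X(p)$. For large $n$, we have $Q_{Z_n}(p)>Q_{X_n}(p)$, so $S_{Z_n}$ and $S_Y$ agree at $Q_{Z_n}(p)$ by Lemma~\ref{l:grid}. By \eqref{e:moving}, $S_Z$ and $S_Y$ agree at $Q(p)$. Thus the function
\[
p\mapsto\big(Q(p)-Q_X(p)\big)\big(S_Y(Q(p))-S_Z(Q(p))\big)
\]
vanishes almost everywhere. It is left-continuous, so it vanishes everywhere, and $Z$ is tight. Lemma~\ref{l:comparison} now gives the uniqueness and the minimality of $Z_*=Z$.

Using Fatou's lemma and \eqref{e:bounded} once more, we get
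\[
d\leq\int_0^1(Q-Q_X)\,dp\leq\liminf_n\int_0^1(Q_{Z_n}-Q_{X_n})\,dp\leq\limsup_n\int_0^1(Q_{Z_n}-Q_{X_n})\,dp\leq\beta\leq d.
\]
All these quantities are equal, which proves \eqref{e:main-low}. By Scheff\'e's lemma, the nonnegative functions $Q_{Z_n}-Q_{X_n}$ converge to $Q-Q_X$ in $\Lc_1(0,1)$. Hence $W(Z_n,Z_*)\to0$ along the subsequence. The limit does not depend on the subsequence, so the whole sequence converges.
\end{proof}

Both Theorem~\ref{t:high} and Theorem~\ref{t:low} apply at $r=2$. Together they determine all projections.

\begin{corollary}
\label{c:two}
Let $r=2$, let $X$ and $Y$ be integrable, and put $l=F_Y^{(-2)}-F_X^{(-2)}$. Then
\begin{equation}
\label{e:lorenz}
F_{Z_*}^{(-2)}(p)=F_X^{(-2)}(p)+\max_{0\leq q\leq p}l(q),\qquad p\in[0,1].
\end{equation}
An integrable variable $Z$ is a projection if and only if $Z\fsd X$ and $X\vee a^*\ssd Z\ssd Z_*$.
\end{corollary}
\begin{proof}
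We argue as in Skorokhod's reflection lemma. The function $R=F_{Z_*}^{(-2)}-F_X^{(-2)}$ is non-decreasing and $R\geq l$. Hence $R(p)\geq\max_{q\leq p}l(q)\geq0$. Suppose that $R(p)>0$, and let $q$ be the smallest point with $R(q)=R(p)$. There are points $q_n\uparrow q$ with $\xi_n:=Q_{Z_*}(q_n)>Q_X(q_n)$. By tightness,
\[
\int_0^{q_n}(\xi_n-Q_{Z_*})\,dt=F_{Z_*}^{(2)}(\xi_n)=F_Y^{(2)}(\xi_n)\geq\int_0^{q_n}(\xi_n-Q_Y)\,dt.
\]
Thus $R(q_n)\leq l(q_n)$. In the limit, $R(p)=R(q)\leq l(q)$, which proves \eqref{e:lorenz}.

A projection $Z$ belongs to $\Kc$, so $Z\fsd X$ and $Z\ssd Z_*$. Moreover, $F_Z^{(2)}\geq F_X^{(2)}-W(X,Z)$ and $W(X,Z)=F_X^{(2)}(a^*)$. Therefore,
\[
F_Z^{(2)}(\eta)\geq\big(F_X^{(2)}(\eta)-F_X^{(2)}(a^*)\big)_+=F_{X\vee a^*}^{(2)}(\eta)\qquad\text{for all }\eta.
\]
Conversely, the stated relations imply $Z\in\Kc$ and $\Eb[Z]\leq\Eb[X\vee a^*]$, so $Z$ is a projection.
\end{proof}

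The running maximum in \eqref{e:lorenz} appears in the proof of \cite[Theorem 5]{DY}. Thus $Z_*$ is the projection constructed there, now obtained without an assumption on the sign of $Q_Y-Q_X$.

\section{Uniqueness of the projection}
\label{s:unique}

The two projections in Corollary~\ref{c:two} may differ even for very simple distributions. We show that the order two is exceptional in this respect. Recall that $d\geq\Eb[Y]-\Eb[X]$ always holds.

\begin{theorem}
\label{t:unique}
The projection of $X$ onto $A_r(Y)$ is unique in each of the following cases:
\begin{itemize}
\item[{\rm(a)}] $r\neq2$ and $d>\Eb[Y]-\Eb[X]$;
\item[{\rm(b)}] $1<r<2$ and $\Eb[Y_+^r]<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The case $r>2$.} We may assume that $d>0$, so that $a^*$ is finite. By (a), $\Eb[X\vee a_0]>\Eb[Y]$ for some $a_0<a^*$. Lemma~\ref{l:mean} provides $M$ such that $S_{X\vee a_0}<S_Y$ on $[M,\infty)$. Take $a_n\in(a_0,a^*)$ with $a_n\to a^*$, and targets $\xi_n$ with $S_{X\vee a_n}(\xi_n)>S_Y(\xi_n)$. Then $a_n<\xi_n<M$. An accumulation point $\eta\geq a^*$ of these targets satisfies
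\begin{equation}
\label{e:binding}
S_{X\vee a^*}(\eta)=S_Y(\eta).
\end{equation}

Let $Z$ be a projection. Then $Q_Z\geq Q_X$ and $\Eb[Z]=\Eb[X\vee a^*]$. If $\eta=a^*$, then $S_Z(a^*)\leq S_Y(a^*)=0$. Hence $Q_Z\geq Q_X\vee a^*$, and the equality of the means forces $Q_Z=Q_X\vee a^*$.

If $\eta>a^*$, consider $\psi(z)=z+(\eta-z)_+^s/\big(s(\eta-a^*)^{s-1}\big)$. Since $s>1$, this function is strictly decreasing to the left of $a^*$ and strictly increasing to the right of it. Its only minimizer over $[x,\infty)$ is $x\vee a^*$. By \eqref{e:binding}, $\Eb[\psi(Z)]\leq\Eb[\psi(X\vee a^*)]$, and again $Q_Z=Q_X\vee a^*$.

\medskip
\emph{The case $1<r<2$.} Write $Z=Z_*$, and let $C=\{\eta:S_Z(\eta)=S_Y(\eta)\}$, which is a closed set. Let $\tilde Z$ be any projection. By Theorem~\ref{t:low}, the function $V=F_Z^{(2)}-F_{\tilde Z}^{(2)}$ is nonnegative. We have to show that $V=0$. We first prove that
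\begin{equation}
\label{e:decay}
\lim_{\eta\to\infty}\eta^sV(\eta)=0.
\end{equation}
Since $\Eb[Z]=\Eb[\tilde Z]$ and $F_{\tilde Z}\leq F_X$,
\begin{equation}
\label{e:Vtail}
V(\eta)=\int_\eta^\infty(F_{\tilde Z}-F_Z)\,dt\leq\int_\eta^\infty(F_X-F_Z)\,dt.
\end{equation}
Suppose that $F_Z(t)<p<F_X(t)$. Then $\xi=Q_Z(p)>t\geq Q_X(p)$, so $\xi\in C$. Under (a), we have $\Eb[Z]>\Eb[Y]$, and $C$ is bounded above by Lemma~\ref{l:mean}. Hence $F_Z(t)=F_X(t)$ for all large $t$, and \eqref{e:decay} follows.

For (b), apply \eqref{e:marchaud} at the point $\xi$, where $\Delta\geq0$ vanishes. It gives
\[
F_Y(t)\leq P(Y<\xi)\leq P(Z<\xi)\leq p.
\]
Letting $p\downarrow F_Z(t)$, we see that $F_Y(t)\leq F_Z(t)$ whenever $F_Z(t)<F_X(t)$. Thus $F_X-F_Z\leq1-F_Y$ everywhere. For $\eta>0$, inequality \eqref{e:Vtail} yields
\[
V(\eta)\leq\Eb[(Y-\eta)_+]\leq\eta^{-s}\,\Eb\big[Y_+^r\one_{\{Y>\eta\}}\big],
\]
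and \eqref{e:decay} follows again.

Now assume that $V\neq0$. Choose $a<b$ and $\varepsilon>0$ such that $V\geq\varepsilon(b-a)^{1-s}$ on $[a,b]$, and define
\[
v(\eta)=\varepsilon\big[(\eta-a)_+^{1-s}-(\eta-b)_+^{1-s}\big].
\]
Then $v\leq V$ on $(-\infty,b]$. On $(b,\infty)$, we have $v'<0$ and $v''>0$, and $\eta^sv(\eta)\to\varepsilon(1-s)(b-a)>0$. By \eqref{e:decay}, the function $V-v$ is negative for large arguments and tends to zero. It therefore attains a negative global minimum at a point $\eta>b$.

We claim that $\eta\in C$. The left derivative of $V-v$ at $\eta$ is not positive, so
\[
P(Z<\eta)-P(\tilde Z<\eta)\leq v'(\eta)<0.
\]
Hence $p_0:=P(Z<\eta)<P(X<\eta)$, and we can choose $t<\eta$ with $F_X(t)>p_0$. Furthermore, $\eta$ belongs to the support of $Z$; otherwise, $F_Z^{(2)}$ would be affine and $V-v$ strictly concave near $\eta$. Consequently, either $p_0>0$ and $Q_Z(p_0)=\eta$, or $Q_Z(p)\to\eta$ as $p\downarrow p_0$. In both cases, there are $p_n\to p_0$ with $Q_Z(p_n)\to\eta$. For large $n$, we have $Q_X(p_n)\leq t<Q_Z(p_n)$, and tightness gives $Q_Z(p_n)\in C$. Since $C$ is closed, the claim follows.

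At this point $\eta$, consider the linear functional
\[
Dg=\int_0^\infty\big(g(\eta)-g(\eta-u)\big)u^{s-2}\,du.
\]
Identity \eqref{e:scaling}, with $1-s$ in place of $s$, gives $Dv=\varepsilon(c_{1-s}-c_{1-s})=0$. Direct integration shows that
\[
s(1-s)\int_0^\infty\big(x_+-(x-u)_+\big)u^{s-2}\,du=x_+^s.
\]
Taking expectations and using $\eta\in C$, we obtain
\[
s(1-s)\,DV=S_Z(\eta)-S_{\tilde Z}(\eta)=S_Y(\eta)-S_{\tilde Z}(\eta)\geq0.
\]
Thus $D(V-v)\geq0$. However, $\eta$ minimizes $V-v$, so the integrand of $D(V-v)$ is nowhere positive, and it is negative for $u\geq\eta-b$. This contradiction shows that $V=0$.
\end{proof}

\section{Numerical evaluation of the distance}
\label{s:numerical}

For $r\geq2$, formula \eqref{e:main-high} provides explicit convex minorants of the penalty in \eqref{p:relaxed}, as needed for a cutting plane method such as that of \cite{DY}. Indeed, in the representation \eqref{e:Bm} of $B_{a,\eta}$, the function $m(x)-x$ is convex and non-increasing. For $r>2$, its derivative is
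\[
-\min\Big\{1,\Big(\frac{(\eta-x)_+}{\eta-a}\Big)^{r-2}\Big\}.
\]
If $G$ has concave realizations, then each function $B_{a,\eta}(G(\cdot))$ is convex, and so is the penalty. The level $a^*$ can be located by bisection, with one dominance test in each step. A successful test gives the upper bound $F_X^{(2)}(a)$ for the distance. A failed test gives a violated target $\eta$ and the lower bound $B_{a,\eta}(X)>F_X^{(2)}(a)$.

For $1<r\leq2$, recursion \eqref{e:recursion} is exact for finite distributions. For bounded distributions, its error does not exceed the mesh of the grid, uniformly in $r$.

\begin{corollary}
Let $1<r\leq2$, let $X$ and $Y$ take their values in $[t_1,t_N]$, and put $h=\max_k(t_{k+1}-t_k)$. Let $\underline X$ be $X$ rounded down to the grid, and let $Z$ be the result of \eqref{e:recursion} for $\underline X$ and $Y$. Then $Z+h\in\Kc$ and
\[
\Eb[Z]-\Eb[X]\ \leq\ \dist\big(X,A_r(Y)\big)\ \leq\ \Eb[Z]-\Eb[X]+h.
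\]
\end{corollary}
\begin{proof}
Let $\pi$ be the chain of Lemma~\ref{l:grid}. Since $m$ is non-decreasing,
\[
\Eb[Z]=\Eb[m(\underline X)]-\sum_j\lambda_jS_Y(\eta_j)\leq\Eb[X]+B_\pi(X)\leq\Eb[X]+d.
\]
Let $\underline Y$ be $Y$ rounded down to the grid. At the grid points, $S_Z\leq S_Y\leq S_{\underline Y}$, so $Z\rsd\underline Y$ by Lemma~\ref{l:support}. As $\underline Y+h\geq Y$ and $\underline X+h\geq X$, we obtain $Z+h\in\Kc$, which gives the upper bound.
\end{proof}

\section{Examples}
\label{s:examples}

The first example displays the change of regime at the order two.

\begin{example}
Let $X$ take the values $0$ and $1$ with equal probabilities, and let $Y$ be uniform on $[0,1]$. For $1<r\leq2$, the quantile function equal to $p$ on $(0,\frac12]$ and to $1$ on $(\frac12,1)$ defines a tight variable. Hence $d=\frac18$. For $r=2$, we have $a^*=\frac14$, and $X\vee\frac14$ is a different projection, although $d>\Eb[Y]-\Eb[X]=0$. Thus the order two must be excluded in Theorem~\ref{t:unique}.

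For $r=3$ and $a=\frac29$, we have
\[
S_Y(\eta)-S_{X\vee a}(\eta)=\tfrac13\eta^3-\tfrac12\big(\eta-\tfrac29\big)^2=\tfrac13\big(\eta-\tfrac23\big)^2\big(\eta-\tfrac16\big),\qquad\eta\in[a,1].
\]
The difference is nonnegative for $\eta\leq a$ and increasing for $\eta\geq1$. It is therefore nonnegative everywhere, and it vanishes at $\eta=\frac23$. Hence $a^*=\frac29$, the distance is $\frac19$, and $X\vee\frac29$ is the only projection.
\end{example}

Below the order two, the projection may split an atom, and the penalty need not be convex.

\begin{example}
Let $X=0$, let $Y=\pm1$ with equal probabilities, and let $1<r\leq2$. On the grid $\{-1,0,1\}$, recursion \eqref{e:recursion} gives the masses $0$, $2^{r-2}$, and $1-2^{r-2}$. Hence $d=1-2^{r-2}$. This is positive for $r<2$, although $X$ is the average of $Y$ and $-Y$, both of which belong to $A_r(Y)$.
\end{example}

The next example shows that the conditions of Theorem~\ref{t:unique} are sharp.

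\begin{example}
Let $X=0$ and let $Y\geq0$ be non-constant. By Lemma~\ref{l:reduction}, $Y$ is a projection and $d=\Eb[Y]-\Eb[X]$. For $r\geq2$, the constant $\Eb[Y]$ is another projection, by Jensen's inequality.

For $1<r<2$, take $P(Y>y)=(1+y)^{-r}$ for $y\geq0$. Then $\Eb[Y]=1/s$. For $\eta>1/s$, the substitution $u=(\eta-y)/(1+y)$ and the inequality $(1-x)^s\leq1-sx$ give
\[
S_Y(\eta)=r\int_0^\eta\frac{(\eta-y)^s}{(1+y)^{s+2}}\,dy=\frac{\eta^r}{1+\eta}\geq\eta^s\Big(1-\frac1\eta\Big)\geq\Big(\eta-\frac1s\Big)^s.
\]
Again, the constant $\Eb[Y]$ is a second projection. Since $Y$ has finite moments of all orders below $r$, the exponent in condition (b) cannot be lowered.
\end{example}

Finally, formulae \eqref{e:DY} and \eqref{e:main-high} use one target at a time. For $r<2$, no fixed number of targets determines the distance, even up to a constant factor.

\begin{example}
Let $1<r<2$, let $X$ be uniform on $[0,1]$, and let $Y=\min(X+\delta,\frac12)$ with $0<\delta\leq\frac14$. Since $A_r(Y)\subset A_2(Y)$, formula \eqref{e:DY} gives
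\[
d\geq F_X^{(2)}(\tfrac12)-F_Y^{(2)}(\tfrac12)=\tfrac12\delta(1-\delta).
\]
We estimate the cost of satisfying the inequality at a single target $\eta$. We have
\[
S_X(\eta)-S_Y(\eta)=s\int_{-\infty}^\eta(\eta-t)^{s-1}\big(F_X(t)-F_Y(t)\big)\,dt.
\]
Here $0\leq F_X-F_Y\leq\delta$ on $[0,\frac12)$, $F_X(t)-F_Y(t)=t-1$ on $[\frac12,1]$, and the difference vanishes elsewhere. For $\eta\leq0$, there is no violation. For $\eta\geq1$, the kernel increases in $t$, so the right-hand side is at most $s(\eta-\frac12)^{s-1}(\frac\delta2-\frac18)\leq0$.

For $0<\eta<1$, the violation is at most $\delta$. Put $h=(r\delta)^{1/r}$ and move the values of $X$ in $(\eta-h,\eta)$ to $\eta$. This lowers $S_X(\eta)$ by $h^r/r=\delta$ or to zero, at a cost of at most $h^2/2$. Given $n$ targets, the pointwise maximum of the modified variables satisfies all $n$ inequalities at a cost of at most
\[
\tfrac n2(r\delta)^{2/r}=o(\delta)\qquad\text{as }\delta\downarrow0.
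\]
Inequality \eqref{e:weak} uses dominance only at the targets $\eta_i$, so the same quantity bounds $B_\pi(X)$ for every chain with $n$ intervals. Hence the length of the chains in \eqref{e:main-low} cannot be bounded.
\end{example}

\end{document}
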